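\documentclass{article}

\usepackage{proof}
\usepackage{latexsym}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{prf}{\noindent{\bf Proof}.\hspace{2mm}}{\hspace*{\fill}$\Box$\par\medskip}

\newcommand{\Ra}{\Rightarrow}
\newcommand{\NJ}{\mbox{\sf NJp}^{2}}
\newcommand{\rk}{{\rm rk}}
\newcommand{\DP}{{\rm DP}}
\newcommand{\calS}{{\cal S}}
\newcommand{\Yes}{{\rm Yes}}
\newcommand{\No}{{\rm No}}
\newcommand{\val}{{\rm val}}
\newcommand{\Row}{{\it Row}}
\newcommand{\Cell}{{\it Cell}}
\newcommand{\Start}{{\it Start}}
\newcommand{\Next}{{\it Next}}
\newcommand{\Mul}{{\it Mul}}
\newcommand{\Non}{{\it Non}}
\newcommand{\Fin}{{\it End}}
\newcommand{\Nat}{{\it Nat}}

\title{The complexity of the disjunction property in second order intuitionistic propositional logic}
\author{Claude}
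\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Arai\cite{Arai} showed that the disjunction property with Harrop antecedents is polynomial time complete.
We determine its complexity in the presence of propositional quantifiers.
Finding a derivable disjunct from a tree-like natural deduction derivation of a disjunction with a Harrop antecedent is {\sc Tower}-complete,
although normalization for this calculus is unprovable in second order arithmetic.
If blocks of quantifiers are nested at most $r\geq 1$ deep in the derivation, the problem is complete for
$k$-EXPTIME when $r=2k$, and for $k$-EXPSPACE when $r=2k+1$.
\end{abstract}

By the {\it disjunction property, DP\/}, an intuitionistic derivation of $\alpha_{0}\lor\alpha_{1}$ guarantees that one of the $\alpha_{i}$ is derivable.
Normalization finds such an $i$.
In propositional logic the disjunct so obtained cannot be computed in elementary time, by Statman\cite{Statman}.

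Buss and Mints\cite{BussMints} discovered that {\it some\/} derivable disjunct can nevertheless be found in polynomial time, cf.\ also \cite{BussPudlak}.
For predicate logic they obtained superexponential upper and lower bounds.
Ferrari, Fiorentini and Fiorino\cite{Ferrari} extended the propositional algorithm to Harrop antecedents.
Arai\cite{Arai} presented their argument as a feasible form of Aczel's slash, and proved the problem polynomial time complete.

We ask how much of this gap between normalization and the DP remains when propositional variables may be quantified.
The logic is then undecidable\cite{Loeb}, and its derivations include the terms of Girard's system F.
Every provably recursive function of second order arithmetic is represented by such a term\cite{GLT}.
Hence, by diagonalization, none of these functions computes the disjunct delivered by normalization.
We know of no earlier bound for the DP of this logic other than the one which normalization gives.

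The gap turns out to be much wider than before.
A derivable disjunct and its derivation can be found within a tower of exponentials, cf.\ Theorem \ref{th:bounded}.
The height of the tower depends only on the {\it rank\/} of the given tree-like derivation, i.e., on the nesting depth of blocks of quantifiers in its formulas.
Moreover, with Harrop antecedents, finding the index $i$ is complete for the following classes, cf.\ Theorem \ref{th:complete}.
\[
\begin{array}{c|cccccc}
\mbox{rank} & 0 & 1 & 2 & 3 & 2k & 2k+1
\\ \hline
\mbox{class} & \mbox{\small P} & \mbox{\small PSPACE} & \mbox{\small EXPTIME} & \mbox{\small EXPSPACE} & \mbox{\small $k$-EXPTIME} & \mbox{\small $k$-EXPSPACE}
\end{array}
\]
The first column is the theorem of \cite{Arai}.
Without a bound on the rank the problem is {\sc Tower}-complete, even for empty antecedents.

Our starting point is Friedman's device\cite{Friedman} for slashing an impredicative quantifier: it ranges over expressions paired with arbitrarily chosen values.
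For a proposition the value is a single bit, so that no quantification over sets is involved.
We let an unreliable oracle answer the questions which the slash raises, and use the derivation to convict the oracle of a fault, as in the game of Pudl\'ak and Buss\cite{PudlakBuss}.
Questions of high rank are removed by trial and error, as in the epsilon substitution method\cite{Ackermann}.
Those of low rank are evaluated in a finite hierarchy of functions.
The two costs are combined rather than composed, and this is why one exponential pays for two ranks.

The closest precedent for the last step is Terui\cite{Terui}.
By combining reduction with evaluation he showed that normalizing simply typed Boolean terms is $k$-EXPTIME complete at order $2k+2$, and $k$-EXPSPACE complete at order $2k+3$.
His parameter, the nesting of implications, is unrestricted here.
The sources of the techniques in the lower bounds are given where they are used.

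\section{Natural deduction $\NJ$}

Formulas are built from variables $p,q,\ldots$ and $\bot$ by $\lor,\land,\supset$ and the quantifiers $\forall\vec{p}$, $\exists\vec{p}$.
The {\it block\/} $\vec{p}$ is a nonempty list of distinct variables.
We identify formulas which differ only in the names of bound variables.
In a sequent $\Delta\Ra\alpha$ the antecedent $\Delta$ is a finite set.
The calculus $\NJ$ adds quantifier rules to the calculus of \cite{Arai}.
\medskip

\noindent
{\bf Axioms}. $\alpha,\Delta\Ra\alpha$ and $\bot,\Delta\Ra\alpha$.
\medskip

\noindent
{\bf Inference rules}.
\[
\infer[(\lor E)]{\Delta\Ra\beta}{\Delta\Ra\alpha_{0}\lor\alpha_{1} & \alpha_{0},\Delta\Ra\beta & \alpha_{1},\Delta\Ra\beta}
\quad
\infer[(\lor I)]{\Delta\Ra\alpha_{0}\lor\alpha_{1}}{\Delta\Ra\alpha_{i}}
\]
\[
\infer[(\land E)]{\Delta\Ra\alpha_{i}}{\Delta\Ra\alpha_{0}\land\alpha_{1}}
\quad
\infer[(\land I)]{\Delta\Ra\alpha_{0}\land\alpha_{1}}{\Delta\Ra\alpha_{0} & \Delta\Ra\alpha_{1}}
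\]
\[
\infer[(\supset E)]{\Delta\Ra\beta}{\Delta\Ra\alpha\supset\beta & \Delta\Ra\alpha}
\quad
\infer[(\supset I)]{\Delta\Ra\alpha\supset\beta}{\alpha,\Delta\Ra\beta}
\]
\[
\infer[(\forall E)]{\Delta\Ra\alpha[\vec{\beta}/\vec{p}\,]}{\Delta\Ra\forall\vec{p}\,\alpha}
\quad
\infer[(\forall I)]{\Delta\Ra\forall\vec{p}\,\alpha}{\Delta\Ra\alpha}
\]
\[
\infer[(\exists E)]{\Delta\Ra\gamma}{\Delta\Ra\exists\vec{p}\,\alpha & \alpha,\Delta\Ra\gamma}
\quad
\infer[(\exists I)]{\Delta\Ra\exists\vec{p}\,\alpha}{\Delta\Ra\alpha[\vec{\beta}/\vec{p}\,]}
\]
The formulas $\vec{\beta}$ are arbitrary.
In $(\forall I)$ and $(\exists E)$ the eigenvariables $\vec{p}$ are not free in the lower sequent.
Derivations are trees, and the {\it size\/} of a derivation is the number of its symbols.
$\Delta\vdash\alpha$ means that $\Delta\Ra\alpha$ is derivable.

\begin{definition}\rm
The {\it rank\/} $\rk(\alpha)$ is $0$ for atomic $\alpha$.
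At a binary connective we take the maximum, and $\rk(Q\vec{p}\,\alpha)=\rk(\alpha)+1$ for $Q=\forall,\exists$.
The rank of a derivation is the greatest rank of a formula in it.
\end{definition}

A lemma which has been derived once can be used as an assumption any number of times, by $(\supset I)$ and $(\supset E)$.
This does not raise the rank.

\begin{definition}\rm
An occurrence of a subformula is {\it strictly positive\/} if it does not lie in the left side of any implication.
In a {\it Harrop formula\/} no strictly positive subformula is a disjunction, an existential formula or a bound variable.
\end{definition}

Bound variables have to be excluded, since $\forall p((q_{0}\supset p)\land(q_{1}\supset p)\supset p)$ is equivalent to $q_{0}\lor q_{1}$.

\begin{definition}\rm
An instance of the problem $\DP$ is a derivation of a sequent $\Gamma\Ra\alpha_{0}\lor\alpha_{1}$ in which $\Gamma$ consists of Harrop formulas.
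A {\it solution\/} is an $i$ such that $\Gamma\vdash\alpha_{i}$.
$\DP_{r}$ is the restriction to derivations of rank at most $r$.

Such a problem {\it is in\/} a complexity class if some function which assigns solutions to instances is computable within the resources of the class.
It is {\it hard\/} for the class if each language $L$ in the class has a reduction which sends every word $w$ to an instance with exactly one solution, this being $1$ iff $w\in L$.
It is {\it complete\/} if both hold.
\end{definition}

Put $2_{0}(x)=x$ and $2_{k+1}(x)=2^{2_{k}(x)}$.
The classes $k$-EXPTIME and $k$-EXPSPACE are given by the bounds $2_{k}(n^{O(1)})$, so that $0$-EXPSPACE is PSPACE.
For them we use polynomial time reductions.
{\sc Tower} is given by the time bounds $2_{e(n)}(1)$ with elementary $e$, and comes with elementary reductions\cite{Schmitz}.

\section{A slash relative to oracles}

In this section and the next, $d$ is a derivation of $\Gamma\Ra\alpha_{0}\lor\alpha_{1}$ with a Harrop antecedent.
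Its size is $n$, and its rank is at most $r\geq 1$.
Let $\calS$ consist of the sequents in $d$ together with
\[
\beta,\beta\supset\gamma\Ra\gamma,
\qquad
\beta_{0}\land\beta_{1}\Ra\beta_{i},
\qquad
\forall\vec{p}\,\beta\Ra\beta
\]
for the subformulas $\beta\supset\gamma$, $\beta_{0}\land\beta_{1}$, $\forall\vec{p}\,\beta$ of members of $\Gamma$.
An {\it $\calS$-instance\/} results from a member of $\calS$ by substituting formulas for free variables.
All $\calS$-instances are derivable.

\begin{definition}\rm
A {\it tag\/} is a pair $\langle\beta,b\rangle$ of a formula and a bit.
{\it Sentences\/} $A,B,\ldots$ are the closed formulas of the language in which tags are new atomic constants.
Thus a tag has rank $0$ and counts as one symbol, whatever $\beta$ is.
The {\it erasure\/} $A^{-}$ is the formula obtained by replacing each $\langle\beta,b\rangle$ by $\beta$.
The {\it shape\/} of $A$ is obtained by replacing each $\langle\beta,b\rangle$ by $b$.

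An {\it assignment\/} $\rho$ maps variables to tags, and turns a formula $\alpha$ into a sentence $\alpha\rho$.
\end{definition}

\begin{definition}\rm
There is a {\it question\/} $D(\beta)$ of rank $0$ for each formula $\beta$, and a question $W(A)$ of rank $\rk(A)$ for each sentence $A\equiv Q\vec{p}\,B(\vec{p})$.
An {\it $m$-oracle\/} affirms or denies each question of rank at most $m$.
With each affirmed $W(A)$ it supplies a list of tags as long as $\vec{p}$, called the {\it witness\/}.

Relative to an $m$-oracle, a sentence $A$ of rank at most $m$ is {\it slashed\/} if $D(A^{-})$ is affirmed and one of the following holds.
\begin{enumerate}
\item $A$ is a tag $\langle\beta,1\rangle$.
\item $A$ is a conjunction, and both conjuncts are slashed.
\item $A$ is a disjunction, and some disjunct is slashed.
\item $A\equiv(B\supset C)$, and $C$ is slashed or $B$ is not.
\item $A$ begins with $\exists$, and $W(A)$ is affirmed.
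\item $A$ begins with $\forall$, and $W(A)$ is denied.
\end{enumerate}
A list $\vec{c}$ of tags is {\it critical\/} for $\exists\vec{p}\,B(\vec{p})$ if $B(\vec{c})$ is slashed,
and for $\forall\vec{p}\,B(\vec{p})$ if $B(\vec{c})$ is not slashed.
\end{definition}

One should read $D(\beta)$ as `does $\Gamma\vdash\beta$ hold?', and $W(A)$ as `is there a critical list for $A$?'.
The oracle need not tell the truth.

Each occurrence of a subformula $B$ of $A$ outside the scopes of all quantifiers gives the question $D(B^{-})$, and also $W(B)$ if $B$ begins with a quantifier.
We call these questions, indexed by the occurrences, the {\it components\/} of $A$.
Whether $A$ is slashed depends only on its shape and on the answers to its components.
In particular, criticality for $A$ depends only on questions of rank less than $\rk(A)$.

\begin{definition}\rm
A {\it fault\/} of an oracle is one of the following.
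\begin{description}
\item[(F0)] $D(\gamma)$ is denied for a $\gamma\in\Gamma$, or one of $D(\alpha_{0})$, $D(\alpha_{1})$, $D(\bot)$ is affirmed.
\item[(F1)] For an $\calS$-instance $\Delta\Ra\beta$, all $D(\delta)$ with $\delta\in\Delta$ are affirmed and $D(\beta)$ is denied.
\item[(F2)] $W(A)$ is denied, and a specified list $\vec{c}$ is critical for $A$.
\item[(F3)] $W(A)$ is affirmed, and its witness is not critical for $A$.
\end{description}
The rank of the fault is $0$ in the first two cases, and $\rk(A)$ in the others.

An {\it $m$-search\/} is a deterministic algorithm which, for every $m$-oracle, names a fault after asking all the questions on which that fault depends.
It may use only sentences with at most $n$ symbols.
\end{definition}

The steps of a search are counted as follows.
Formulas are kept in a directed acyclic graph, with indices for bound variables and with equal subformulas shared.
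A tag is then a pointer and a bit, and forming an erasure adds $O(n)$ nodes.
Asking a question, forming a node, and copying or comparing pointers or bits cost one step each.
Thus the cost does not depend on the length of the formulas in the witnesses.
When these formulas are variables, $h\geq n$ steps take time $h^{O(1)}$ on a Turing machine.

The oracle need not respect substitution, but a failure to do so can be traced to a fault.

\begin{proposition}\label{prp:subst}
Let an $r$-oracle be given.
Let $\vec{B}$ be sentences and $\vec{c}$ tags such that, for each $j$, $B_{j}^{-}\equiv c_{j}^{-}$, and $B_{j}$ is slashed iff $c_{j}$ is.
Suppose that $A(\vec{B})$ has rank at most $r$ and at most $n$ symbols, and that exactly one of the sentences $A(\vec{B})$, $A(\vec{c})$ is slashed.
Then a fault can be found in $n^{O(1)}$ steps.
\end{proposition}
\begin{prf}
We descend in $A(\vec{p})$.
By the assumptions it is not atomic.
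The two sentences have the same erasure, and its $D$-question is affirmed.
So if $A$ is formed by a binary connective, one of its immediate subformulas satisfies the hypothesis again.

If $A\equiv Q\vec{q}\,A'(\vec{p},\vec{q})$, then exactly one of $W(A(\vec{B}))$, $W(A(\vec{c}))$ is affirmed, say with witness $\vec{e}$.
If $\vec{e}$ is not critical for the affirmed sentence, we have (F3).
If it is critical for the other one, we have (F2).
In the remaining case $A'(\vec{p},\vec{e})$ satisfies the hypothesis.
\end{prf}

\begin{proposition}\label{prp:search}
There is an $r$-search with $n^{O(1)}$ steps.
\end{proposition}
\begin{prf}
First look for (F0), and suppose that there is none.
Let $\rho_{0}(p)=\langle p,1\rangle$ for all $p$.
Then $(\alpha_{0}\lor\alpha_{1})\rho_{0}$ is not slashed.

Suppose that $\gamma\rho_{0}$ is not slashed for a $\gamma\in\Gamma$.
We descend through its strictly positive part, keeping an unslashed sentence $A$ with $D(A^{-})$ affirmed.
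Since $\gamma$ is Harrop, an atomic $A$ would be $\bot$ or $\langle p,1\rangle$, and both are impossible.
If $A\equiv(B\supset C)$, then $B$ is slashed, and we put $A'\equiv C$.
If $A$ is a conjunction, let $A'$ be an unslashed conjunct.
If $A\equiv\forall\vec{p}\,B(\vec{p})$, then $W(A)$ has a witness $\vec{c}$; unless this gives (F3), put $A'\equiv B(\vec{c})$.
In each case $A'$ is not slashed.
If $D(A'^{-})$ is denied we have (F1), and otherwise we continue with $A'$.
The descent therefore ends in a fault.

Now suppose that all $\gamma\rho_{0}$ are slashed.
Say that $\rho$ {\it violates\/} $\Delta\Ra\beta$ if $\delta\rho$ is slashed for all $\delta\in\Delta$ and $\beta\rho$ is not.
Thus $\rho_{0}$ violates the endsequent, while no axiom is ever violated.
At a node $\Delta\Ra\beta$ of $d$ violated by $\rho$, we either find a fault or move to a violated premiss.
We may assume that $D((\beta\rho)^{-})$ is affirmed, for otherwise we have (F1).

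For the six propositional rules $\rho$ itself violates a premiss, by clauses 2--4 of the slash.

For $(\forall I)$, the question $W((\forall\vec{p}\,\alpha)\rho)$ has a witness $\vec{c}$.
Either we have (F3), or $\rho[\vec{c}/\vec{p}\,]$ violates the premiss.

For $(\exists E)$, move to the left premiss if $\rho$ violates it.
If not, $W((\exists\vec{p}\,\alpha)\rho)$ has a witness $\vec{c}$.
Either we have (F3), or $\rho[\vec{c}/\vec{p}\,]$ violates the right premiss.

For $(\forall E)$ and $(\exists I)$, move to the premiss if $\rho$ violates it.
Suppose it does not.
Write $(Q\vec{p}\,\alpha)\rho\equiv Q\vec{p}\,A(\vec{p})$ and $B_{j}\equiv\beta_{j}\rho$, where $\beta_{j}\equiv\bot$ if $p_{j}$ is not free in $\alpha$.
For both rules $W(Q\vec{p}\,A)$ is denied, and $A(\vec{B})$ is slashed iff $Q=\exists$.
Let $c_{j}=\langle B_{j}^{-},b_{j}\rangle$, where $b_{j}=1$ iff $B_{j}$ is slashed.
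If $\vec{c}$ is critical for $Q\vec{p}\,A$, we have (F2).
Otherwise Proposition \ref{prp:subst} applies.
\end{prf}

\section{Algorithms}

\subsection{Removing questions of high rank}

Each rank is removed at the cost of one exponential.
The highest rank is an exception, because $d$ is a tree.
A similar saving is familiar from tree-like proofs of bounded depth\cite{Krajicek}.

\begin{proposition}\label{prp:remove}
For $m<r$ there is, uniformly in $d$, $r$ and $m$, an $m$-search with $2_{r-1-m}(n^{O(1)})$ steps.
The polynomial does not depend on $r$ or $m$.
\end{proposition}
\begin{prf}
Suppose that we have an $(m+1)$-search with $h\geq n$ steps, and are given an $m$-oracle.
We keep a table, initially empty, of sentences of rank $m+1$ together with critical lists for them.
Criticality at this rank is determined by the given oracle.
Extend the oracle by affirming exactly those $W(A)$ of rank $m+1$ for which $A$ is in the table, with the recorded lists as witnesses.
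Run the search.

A fault of rank at most $m$ is a fault of the given oracle, and we stop.
A fault of rank $m+1$ cannot be (F3).
So it is (F2), and provides a new sentence $A$ with a critical list.
Enter them in the table, and run the search again from the beginning.

For each run write down the successive answers to questions of rank $m+1$, with $1$ for `affirmed', and pad this string with zeros to length $h$.
The next run agrees with the present one until $W(A)$ is first asked, and there a $0$ becomes a $1$.
Hence the strings increase lexicographically, and there are at most $2^{h}$ runs.
Including the work on the table, we get an $m$-search with $2^{O(h)}$ steps.

It remains to see that there are only polynomially many runs when $m+1=r$ and the search is that of Proposition \ref{prp:search}.
We claim that all runs which visit a node $\nu$ of $d$ use the same assignment $\rho_{\nu}$ there.
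At the root it is $\rho_{0}$.
On passing to a premiss the assignment is either kept, or updated by the witness of a question determined by the node and its assignment.
A witness, once supplied by the oracle or the table, never changes.
The claim follows by induction along the unique path from the root to $\nu$.

A subformula of rank $r$ does not lie in the scope of a quantifier.
Hence the descents in Propositions \ref{prp:subst} and \ref{prp:search} ask no question of rank $r$ after passing a quantifier.
The sentence $A(\vec{c})$ at $(\forall E)$ and $(\exists I)$ also has rank less than $r$.
So every question of rank $r$ in any run is $W(\theta\rho_{\nu})$ for a node $\nu$ and a subformula $\theta$ occurring in $d$.
There are at most $n^{2}$ such questions, and therefore at most $n^{2}+1$ runs.
\end{prf}

Take the $0$-search, with $h=2_{r-1}(n^{O(1)})$ steps, and use the same method once more.
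Start with $P=\Gamma$, and let the oracle affirm $D(\beta)$ iff $\beta\in P$.
As long as $P$ contains none of $\alpha_{0},\alpha_{1},\bot$, the search returns an $\calS$-instance $\Delta\Ra\beta$ with $\Delta\subset P$ and $\beta\not\in P$.
Add $\beta$ to $P$ and start again.
By the lexicographic argument there are at most $2^{h}$ runs.

Each run builds its formulas from scratch and receives no witnesses.
So these formulas have graphs with $O(h)$ nodes, and length $2^{O(h)}$.
Each $\calS$-instance used has a derivation of size $2^{O(h)}$: it is immediate, or obtained by substitution in a subderivation of $d$.
Introducing the members of $P$ as lemmas one after another, we derive one of $\alpha_{0},\alpha_{1},\bot$ from $\Gamma$.
This gives the second order form of the Boundedness in \cite{BussMints,Arai}.

\begin{theorem}\label{th:bounded}
From an $\NJ$-derivation of $\Gamma\Ra\alpha_{0}\lor\alpha_{1}$ with a Harrop antecedent, of size $n$ and rank at most $r\geq 1$,
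one can compute an $i$ and a derivation of $\Gamma\Ra\alpha_{i}$ in time $2_{r}(n^{O(1)})$.
The polynomial does not depend on $r$.
In particular $\DP$ is in {\sc Tower}.
\end{theorem}

\subsection{Evaluating questions of low rank}

If only the index $i$ is wanted, we can stop removing ranks halfway.
Each remaining answer is given a finite code, which says how to find a derivable disjunct if the answer is contradicted.

\begin{definition}\rm
For each question $\kappa$ we define, by recursion on its rank, disjoint finite sets $\Yes(\kappa)$ and $\No(\kappa)$ of {\it codes\/},
and say which codes are {\it correct\/} for $\kappa$.
\begin{enumerate}
\item
$\Yes(D(\beta))=\{*\}$. The code $*$ is correct iff $\Gamma\vdash\beta$.

\item
Let $A\equiv Q\vec{p}\,B(\vec{p})$.
A member of $\Yes(W(A))$ consists of bits $\vec{b}$, one for each variable in $\vec{p}$,
and a code for each component of $B(\vec{c})$, where $\vec{c}$ are tags with the bits $\vec{b}$.
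We require that $\vec{c}$ be critical for $A$ when the components with yes-codes are read as affirmed and the others as denied.

This member is correct iff there exist tags $\vec{c}$ with the bits $\vec{b}$ such that each listed code is correct for the corresponding component of $B(\vec{c})$.

\item
$\No(\kappa)$ is the set of functions $f:\Yes(\kappa)\to\{0,1\}$.
Such an $f$ is correct iff $\Gamma\vdash\alpha_{f(y)}$ for every $y\in\Yes(\kappa)$ which is correct for $\kappa$.
\end{enumerate}
\end{definition}

By induction, the sets of codes for $W(A)$ depend only on the shape of $A$.
Thus the first paragraph of clause 2 does not depend on the formulas in $\vec{c}$.
For the same reason $\kappa$ and $\kappa\sigma$ have the same codes, where a substitution $\sigma$ acts on the formula of a $D$-question and on the formulas inside tags.
Correctness is used only in the proof below, and is never computed.

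Let us count the codes for sentences with at most $n$ symbols.
Such a sentence has at most $2n$ components.
So $|\Yes(\kappa)|\leq y_{m}$ for $\kappa$ of rank at most $m$, where
\[
y_{0}=1,\qquad y_{m+1}=2^{n}(y_{m}+2^{y_{m}})^{2n}\leq 2^{5ny_{m}}.
\]
For $u_{m}=10ny_{m}$ this gives $u_{m+1}\leq u_{m}2^{u_{m}/2}\leq 2^{u_{m}}$.
Hence $y_{m}\leq 2_{m}(10n)$.

\begin{proposition}\label{prp:eval}
Fix $m$.
Given an $m$-search with $h\geq n$ steps, an $i$ with $\Gamma\vdash\alpha_{i}$ can be computed in time $(y_{m}+1)^{O(h)}$ and space $(hy_{m})^{O(1)}$.
\end{proposition}
\begin{prf}
A {\it position\/} $\pi$ is a finite part of an $m$-oracle in which each affirmed question carries a yes-code, and each denied question a no-code.
A question $\kappa$ with a code $z$ is {\it entered\/} into $\pi$ as follows.
\begin{itemize}
\item
If $\kappa$ is present with a code of the same kind as $z$, do nothing.
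\item
If it is present with a code of the other kind, we hold a $y\in\Yes(\kappa)$ and an $f\in\No(\kappa)$.
The whole process of entering stops, and its result is the bit $f(y)$.
\item
If $\kappa$ is absent, add it with the code $z$.
If moreover $\kappa=W(Q\vec{p}\,B)$ and $z$ is a yes-code with bits $\vec{b}$, take new variables $q_{j}$ and let the tags $c_{j}=\langle q_{j},b_{j}\rangle$ be the witness.
Then enter in turn the components of $B(\vec{c})$ with the codes listed in $z$.
\end{itemize}
The result, a position or a bit, is denoted $\pi+(\kappa,z)$.
At most $2n+1$ questions are added.
In a position obtained from the empty one in this way every witness is critical, so that (F3) does not occur.

We define a bit $\val(\pi)$, putting $\val(i)=i$ for bits $i$.
Run the search with the answers in $\pi$.
If it reaches a question $\kappa$ which is absent from $\pi$, let
\[
f(y)=\val(\pi+(\kappa,y))\quad(y\in\Yes(\kappa)),
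\qquad
\val(\pi)=\val(\pi+(\kappa,f)).
\]
Otherwise it names a fault, and all the questions involved are in $\pi$.
\begin{itemize}
\item
If the fault is that $D(\alpha_{i})$ is affirmed, the value is $i$. If it is that $D(\bot)$ is affirmed, the value is $0$.
\item
In the other case of (F0), and in (F1), the value is $f(*)$, where $f$ is the code of the denied question.
\item
In (F2), with $A\equiv Q\vec{p}\,B$, the bits of $\vec{c}$ and the codes of the components of $B(\vec{c})$ form a $y\in\Yes(W(A))$.
The value is $f(y)$, where $f$ is the code of $W(A)$.
\end{itemize}
In each recursive call the search gets past at least one more question.
So the recursion has depth at most $h$ and branching at most $y_{m}+1$.
The work and the storage at one call are $(hy_{m})^{O(1)}$.
Thus $\val(\emptyset)$ is computed within the stated bounds.

Let $\sigma$ range over substitutions which fix the variables of $d$.
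Call $\pi$ {\it correct under\/} $\sigma$ if the code of each $\kappa$ in $\pi$ is correct for $\kappa\sigma$.
We first show:
\begin{quote}
$(\dagger)$
If $\pi$ is correct under $\sigma$ and $z$ is correct for $\kappa\sigma$, then $\pi+(\kappa,z)$ is either a position correct under some $\sigma'$, or a bit $i$ with $\Gamma\vdash\alpha_{i}$.
\end{quote}
Whenever new variables $q_{j}$ are taken for a correct yes-code, correctness provides tags $\langle\beta_{j},b_{j}\rangle$ for it.
Redefine the substitution to send $q_{j}$ to $\beta_{j}$.
This does not affect the questions met so far, and makes the listed codes correct for the components to be entered.
Hence every code met in the process is correct.
If the process stops with $f(y)$, then $y$ and $f$ are correct for the same question, and $\Gamma\vdash\alpha_{f(y)}$.
This proves $(\dagger)$.

Now we show, by induction on the recursion, that $\Gamma\vdash\alpha_{\val(\pi)}$ if $\pi$ is correct under some $\sigma$.
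Suppose that the search reaches an absent $\kappa$.
By $(\dagger)$ and the induction hypothesis, $\Gamma\vdash\alpha_{f(y)}$ for every $y$ correct for $\kappa\sigma$.
That is, $f$ is correct for $\kappa\sigma$, and the induction hypothesis applies to $\pi+(\kappa,f)$.

The case (F0) is immediate, since $\sigma$ fixes $\Gamma,\alpha_{0},\alpha_{1}$.
In (F1) we have $\Gamma\vdash\delta\sigma$ for $\delta\in\Delta$, and $\Delta\sigma\vdash\beta\sigma$.
So $*$ is correct for $D(\beta\sigma)$.
In (F2) the tags $\vec{c}\sigma$ show that $y$ is correct for $W(A\sigma)$.
In both cases the correctness of $f$ gives the assertion.
Finally, the empty position is correct.
\end{prf}

Apply Propositions \ref{prp:remove} and \ref{prp:eval} with $m=k$.
If $r=2k\geq 2$, then both $h$ and $\log(y_{k}+1)$ are bounded by $2_{k-1}(n^{O(1)})$, and the time is $2_{k}(n^{O(1)})$.
If $r=2k+1$, then both $h$ and $y_{k}$ are bounded by $2_{k}(n^{O(1)})$, and so is the space.
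We obtain:

\begin{theorem}\label{th:upper}
$\DP_{2k}$ is in $k$-{\rm EXPTIME} for $k\geq 1$, and $\DP_{2k+1}$ is in $k$-{\rm EXPSPACE} for $k\geq 0$.
\end{theorem}

\section{Computations in Horn theories}

For the lower bounds we first work in intuitionistic predicate logic.
The language has predicate symbols and constants $0,1,2,\ldots$, but neither function symbols nor equality.
Rules, blocks and rank are as in $\NJ$, now with individual variables.
Each predicate symbol will be given a meaning on $\mathbb{N}$, and `true' refers to these meanings.
$S(x,y)$ means $y=x+1$.
We allow the additional axioms
\[
\Delta\Ra\exists y\,S(x,y),
\]
where $x$ is a constant or a variable other than $y$.

A {\it Horn sentence\/} is the universal closure, by one block, of an atom or of an implication from a conjunction of atoms to an atom.
The derivations in this section use finitely many true Horn sentences as assumptions, and we omit these from antecedents.

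\begin{definition}\rm
Let $L$ be a language and $w$ a word.
Let $G_{1}$ and $G_{0}$ be nullary predicates which mean $w\in L$ and $w\not\in L$.
A {\it decision for $w$\/} is a derivation of $T\Ra G_{0}\lor G_{1}$, where $T$ is a set of true Horn sentences.
\end{definition}

An algorithm which produces a decision writes down the symbols only, and need not compute their meanings.

Rank $1$ is handled by the argument which Je\v{r}\'abek\cite{Jerabek} used for substitution Frege systems.

\begin{proposition}\label{prp:qbf}
For the language of true quantified Boolean formulas, a decision of rank at most $1$ is computable in polynomial time.
\end{proposition}
\begin{prf}
Let $\vec{x}=x_{1},\ldots,x_{e}$ be the variables of the given closed formula $\varphi$.
Let $B_{b}(x)$ mean that $x$ has parity $b$.
For each subformula $\psi$ let $V^{b}_{\psi}(\vec{x})$ mean that $\psi$ has the value $b$ at the parities of $\vec{x}$.
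The following are true, where $\circ$ is conjunction or disjunction according as $Q$ is $\forall$ or $\exists$:
\[
B_{b}(b),
\qquad
B_{b}(x_{i})\supset V^{b}_{x_{i}}(\vec{x}),
\qquad
V^{b}_{\varphi}(0,\ldots,0)\supset G_{b},
\]
\[
V^{a}_{\psi}(\vec{x}[0/x_{i}])\land V^{b}_{\psi}(\vec{x}[1/x_{i}])\supset V^{a\circ b}_{Qx_{i}\psi}(\vec{x}).
\]
So are the Horn sentences which express the truth tables of the connectives.
Going from smaller to larger $\psi$, derive the lemmas
\[
\forall\vec{x}\,\Bigl(\bigwedge_{i}(B_{0}(x_{i})\lor B_{1}(x_{i}))\supset V^{0}_{\psi}(\vec{x})\lor V^{1}_{\psi}(\vec{x})\Bigr).
\]
Each follows from at most two instances of earlier lemmas by at most four cases.
The lemma for $\varphi$ yields $G_{0}\lor G_{1}$.
\end{prf}

\subsection{Long tapes}

Horn sentences provide no case distinction on an arbitrary tape position, not even whether it is the first one.
We derive the necessary distinctions from nested counters, an idea going back to Stockmeyer\cite{Stockmeyer}.
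The time of one counter serves as the position on the tape of the next.

A {\it cellular automaton\/} has a finite set of states, one of them blank, and a ternary transition function $f$.
Let $w=w_{0}\cdots w_{e-1}$ be a word of states with $1\leq e\leq N$.
The run on the {\it ring\/} $\mathbb{Z}/N$ starts with $v(0,-a)=w_{a}$ for $a<e$ and blanks elsewhere, and continues by
$v(t+1,i)=f(v(t,i-1),v(t,i),v(t,i+1))$.
To avoid predecessors put $u(t,i)=v(t,i+t)$ for $t,i\in\mathbb{N}$.
Then
\[
u(t+1,i)=f(u(t,i),u(t,i+1),u(t,i+2)).
\]
We describe the run by predicates $P_{s}$, one for each state $s$, in one of two ways.
\begin{description}
\item[Forward.]
$P_{s}(t,i)$ means $u(t,i)=s$, $\Start(t)$ means $t=0$, and $\Next(t,t')$ is $S(t,t')$.
\item[Backward from $H$.]
$P_{s}(t,i)$ means that $t\leq H$ and $u(H-t,i)=s$, $\Start(t)$ means $t=H$, and $\Next(t,t')$ is $S(t',t)$.
\end{description}
Different runs get different predicate symbols.
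Let $\Cell(t,i)\equiv\bigvee_{s}P_{s}(t,i)$.

The {\it counter\/} is the following automaton.
Each cell holds a binary digit, and cell $0$ is permanently marked.
A head with a carry bit moves one cell to the right at every step.
It adds its carry to the digit it leaves, and takes the new carry along; at the marked cell it adds $1$ regardless of its carry.
Initially all digits are $0$, and the head is on cell $0$ with carry $1$.
Let $\#$ be this initial state of cell $0$.
Each round adds $1$ modulo $2^{N}$ to the number on the ring, and $u(t,0)$ is the state of the cell under the head.
Hence
\begin{equation}\label{eq:counter}
u(t,0)=\#\quad\mbox{iff}\quad N2^{N}\mbox{ divides }t.
\end{equation}

Let $N_{0}$ be a power of $2$, and $N_{k+1}=N_{k}2^{N_{k}}$.

\begin{proposition}\label{prp:row}
Fix an automaton, and consider either description of its run on $\mathbb{Z}/N_{k}$ from a word $w$ of length $e\leq N_{0}$.
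In time $2^{O(k)}N_{0}^{O(1)}$ one can compute a formula $\Row(t)$ of rank $k$, beginning with $\forall$ if $k\geq 1$,
and derivations of rank at most $\max(k,1)$ of
\begin{enumerate}
\item[{\rm (a)}] $\Start(t)\Ra\Row(t)$,
\item[{\rm (b)}] $\Row(t),\Next(t,t')\Ra\Row(t')$,
\item[{\rm (c)}] $\Row(t)\Ra\Cell(t,0)$.
\end{enumerate}
\end{proposition}
\begin{prf}
For $k=0$ let $\Row(t)\equiv\bigwedge_{a<N_{0}}\Cell(t,a)$.
Use the Horn sentences $\Start(t)\supset P_{u(0,a)}(t,a)$ and
\[
\Next(t,t')\land\bigwedge_{b\leq 2}P_{s_{b}}(t,(a+b)\bmod N_{0})\supset P_{f(s_{0},s_{1},s_{2})}(t',a).
\]
Each conjunct in (b) needs a bounded number of cases.

Let $k\geq 1$.
Apply the induction hypothesis to the counter on $\mathbb{Z}/N_{k-1}$, described forward by predicates $P'_{s}$, and call the resulting formula $C$.
Let $\Mul(i)$ mean that $N_{k}$ divides $i$, and $\Non(i)$ that it does not.
By (\ref{eq:counter}) the Horn sentences $P'_{\#}(i,0)\supset\Mul(i)$ and $P'_{s}(i,0)\supset\Non(i)$ for $s\neq\#$ are true.
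So (a)--(c) for the counter give
\begin{equation}\label{eq:clock}
\Ra C(0),
\qquad
C(i),S(i,i')\Ra C(i'),
\qquad
C(i)\Ra\Mul(i)\lor\Non(i).
\end{equation}
Put
\[
\Row(t)\equiv\forall i\,(C(i)\supset\Cell(t,i)).
\]
This has rank $k$, and (c) follows from $C(0)$.

For (a) and (b) assume $C(i_{0})$.
By the additional axioms and $(\exists E)$ introduce successive variables $i_{1},i_{2},\ldots$, as many as are needed below.
By (\ref{eq:clock}) they all satisfy $C$.
Write $\chi_{a}$ for $\bigwedge_{b<a}S(i_{b},i_{b+1})$.

For (b), $\Row(t)$ gives $\Cell(t,i_{b})$ for $b\leq 2$.
We obtain $\Cell(t',i_{0})$ by cases from
\[
\Next(t,t')\land\chi_{2}\land\bigwedge_{b\leq 2}P_{s_{b}}(t,i_{b})\supset P_{f(s_{0},s_{1},s_{2})}(t',i_{0}).
\]
For (a), split on $\Mul(i_{a})\lor\Non(i_{a})$ for $a=0,\ldots,e-1$, going on to the next $a$ only in the second case.
The resulting $e+1$ cases are settled by
\[
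\Start(t)\land\chi_{a}\land\Mul(i_{a})\supset P_{w_{a}}(t,i_{0}),
\]
\[
\Start(t)\land\chi_{e-1}\land\bigwedge_{a<e}\Non(i_{a})\supset P_{\rm blank}(t,i_{0}).
\]
All these Horn sentences are true.

We have used $O(e)$ copies of the derivations of (\ref{eq:clock}).
At all lower levels the automaton is the counter, for which $e=1$.
This gives the time bound.
\end{prf}

\subsection{Long inductions}

Let $H_{j}=2_{j}(2N_{0})$, and let $\Fin_{j}(x)$ mean $x=H_{j}$.
We use the jump construction of Gentzen\cite{Gentzen}.
It is run downward, so that each jump costs only one block.

\begin{proposition}\label{prp:jump}
Let $A(x)\equiv\forall\vec{v}\,B(x,\vec{v})$ have rank $k\geq 1$ and no free variable other than $x$.
From derivations of rank at most $k+j$ of
\[
{\rm (i)}\ \ \Fin_{j}(x)\Ra A(x),
\qquad
{\rm (ii)}\ \ S(x,x'),A(x')\Ra A(x),
\]
one can compute a derivation of $\Ra A(0)$ of rank at most $k+j$.
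The time is $2^{O(j)}$ times a polynomial in $N_{0}$ and the sizes of the given derivations.
\end{proposition}
\begin{prf}
By induction on $j$, for all $k$.
For $j=0$ use (i) and $H_{0}$ copies of (ii), with the true atoms $\Fin_{0}(H_{0})$ and $S(a,a+1)$ for $a<H_{0}$.

For $j\geq 1$ let $R(y,x,z)$ mean that $y\leq H_{j-1}$ and $z=x+2^{H_{j-1}-y}$.
The following are true.
\begin{eqnarray}
&& \Fin_{j-1}(y)\land S(x,z)\supset R(y,x,z), \label{eq:R1}
\\
&& S(y,y')\land R(y',x,x')\land R(y',x',z)\supset R(y,x,z), \label{eq:R2}
\\
&& R(0,0,z)\supset\Fin_{j}(z). \label{eq:R3}
\end{eqnarray}
Put
\[
F(y,x)\equiv\forall z\vec{v}\,(R(y,x,z)\supset B(z,\vec{v})),
\qquad
J(y)\equiv\forall x\,(F(y,x)\supset A(x)).
\]
Since $z\vec{v}$ is one block, $F$ has rank $k$ and $J$ has rank $k+1$.
The formula $F(y,x)$ can be introduced and eliminated as if it were $\forall z(R(y,x,z)\supset A(z))$, without writing the latter.
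We derive (i) and (ii) for $J$ and $j-1$.

Assume $\Fin_{j-1}(y)$ and $F(y,x)$.
Take $x'$ with $S(x,x')$.
Then (\ref{eq:R1}) gives $A(x')$, and the given (ii) gives $A(x)$.
Thus $\Fin_{j-1}(y)\Ra J(y)$.

Assume $S(y,y')$, $J(y')$ and $F(y,x)$.
If $R(y',x,x')$, then $F(y',x')$ by (\ref{eq:R2}), and so $A(x')$ by $J(y')$.
This shows $F(y',x)$, and a second use of $J(y')$ gives $A(x)$.
Thus $S(y,y'),J(y')\Ra J(y)$.

The induction hypothesis yields $J(0)$, with rank at most $(k+1)+(j-1)$.
By (\ref{eq:R3}) and the given (i) we have $F(0,0)$, and hence $A(0)$.

Each jump uses the given derivations once, adds a bounded number of inferences, and multiplies the length of the formula by at most a constant.
The time bound follows.
\end{prf}

\begin{proposition}\label{prp:decision}
Let $k\geq 1$.
If $L$ is in $k$-{\rm EXPTIME}, a decision for $w$ of rank at most $2k$ is computable from $w$ in polynomial time.
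The same holds for $k$-{\rm EXPSPACE} with rank at most $2k+1$.
If $L$ is in {\sc Tower}, a decision is computable in elementary time.
\end{proposition}
\begin{prf}
Put $j=k$ in the first case and $j=k+1$ in the second.
Take a deterministic one-tape machine for $L$ whose tape extends to the left from cell $0$, and which finally rests on cell $0$ in an accepting or a rejecting state.
Regard it as a cellular automaton.
Choose a power of two $N_{0}>|w|$, polynomial in $|w|$, such that the machine uses at most $2_{k}(N_{0})$ cells and $2_{j}(N_{0})$ steps on $w$.

By induction on $k$, using $2N\leq 2^{N}$, we have $2_{k}(N_{0})\leq N_{k}$ and $2N_{k}\leq H_{k}$.
So the computation fits on $\mathbb{Z}/N_{k}$, and is over at time $H_{j}$.
Moreover $N_{k}$ divides $H_{j}$, both being powers of $2$.
Hence $u(H_{j},0)=v(H_{j},0)$ is the final state of cell $0$.

Describe the run backward from $H_{j}$, with $\Fin_{j}$ as $\Start$.
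Then (a) and (b) of Proposition \ref{prp:row} are (i) and (ii) of Proposition \ref{prp:jump} for $A\equiv\Row$.
We obtain $\Row(0)$, and by (c) $\Cell(0,0)$, with rank at most $k+j$.
The Horn sentences $P_{s}(0,0)\supset G_{1}$ for accepting $s$, and $P_{s}(0,0)\supset G_{0}$ for all other $s$, are true.
They yield $G_{0}\lor G_{1}$.

The construction takes time $2^{O(k)}N_{0}^{O(1)}$, uniformly in $k$.
For $L$ in {\sc Tower} take $N_{0}$ linear in $|w|$, and let $j=k$ be a suitable elementary function of $|w|$.
\end{prf}

\section{Completeness}

It remains to turn decisions into $\NJ$-derivations.
Embeddings of predicate logic into second order propositional logic are due to L\"ob\cite{Loeb}, cf.\ also \cite{SU}.
We need one which preserves the rank and sends Horn sentences to Harrop formulas.
It is built from copies of the Rieger--Nishimura ladder, cf.\ \cite{CZ}.

Let a decision $T\Ra G_{0}\lor G_{1}$ be given, and let $\ell\geq 2$ bound the arities of its predicates.
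Consider the Kripke frame with the following worlds.
\begin{itemize}
\item
The points $(j,u)$ of the {\it $j$-th ladder\/}, for $1\leq j\leq\ell$ and $u\in\mathbb{N}$.
The point $(j,u)$ sees itself and all $(j,v)$ with $v\leq u-2$.
\item
The tuples $\vec{u}\in\mathbb{N}^{\ell}$.
A tuple sees itself and whatever is seen by one of $(1,u_{1}),\ldots,(\ell,u_{\ell})$.
\item
A root, which sees everything.
\end{itemize}
Variables denote upward closed sets of worlds, and quantifiers range over all such sets.
These sets form a complete Heyting algebra, and so $\NJ$ is sound.

We reserve some variables, never to be bound.
Let $q$ hold everywhere except at the root, and $g_{j}$ exactly on the $j$-th ladder.
For each relation $R\subset\mathbb{N}^{\ell}$ named below, let a separate variable $p_{R}$ hold on the ladders and at the tuples in $R$, and nowhere else.
For formulas $\alpha,\beta$ let $[\alpha,\beta]_{j}$ be the set of $u$ such that $\alpha$ holds at $(j,u)$ and $\beta$ does not.

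The formula $g_{j}\supset\alpha$ holds at $\vec{u}$ iff $\alpha$ holds at $(j,u_{j})$.
Therefore
\begin{equation}\label{eq:box}
q\land\bigwedge_{j}(g_{j}\supset\alpha_{j})\ \supset\ p_{R}\lor\bigvee_{j}(g_{j}\supset\beta_{j})
\end{equation}
holds at the root iff $\prod_{j}[\alpha_{j},\beta_{j}]_{j}\subset R$.
Inclusions in fewer coordinates are expressed by filling the others with $[\top,\bot]_{j}=\mathbb{N}$, where $\top\equiv(\bot\supset\bot)$.
Further, $\alpha\supset q$ holds at all worlds other than the root, and it holds at the root iff $\alpha$ does not.
So Boolean combinations of such inclusions are expressed at the root by quantifier free formulas.

Let $E_{a}=\{u:u\leq a+1,\,u\neq a\}$.
On each ladder these are the points which do not see the point $a$.
A triple $X=(X_{0},X_{1},X_{2})$ of upward closed sets {\it represents\/} $a$ if the restriction of $X_{i}$ to each ladder is $E_{a+i}$.
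Put
\[
sX=(X_{1},\ X_{2},\ X_{2}\supset X_{0}\lor X_{1}),
\qquad
I_{j}(X)=[X_{2},X_{0}\lor X_{1}]_{j}.
\]
We have $E_{a+2}\setminus(E_{a}\cup E_{a+1})=\{a+3\}$.
Thus if $X$ represents $a$, then $I_{j}(X)=\{a+3\}$, and $X_{2}\supset X_{0}\lor X_{1}$ fails at exactly those ladder points which see $a+3$.
So $sX$ represents $a+1$.

\begin{proposition}\label{prp:atoms}
For each predicate symbol $P$ of arity $e\leq\ell$ there is a quantifier free formula $P^{*}(X^{1},\ldots,X^{e})$ of the form $\alpha\supset q$,
which holds at the root iff the triples $X^{j}$ represent numbers satisfying $P$.
It can be written in time polynomial in $\ell$, without knowing the meaning of $P$.
\end{proposition}
\begin{prf}
A triple $X$ represents some number iff the following conditions hold.
\begin{enumerate}
\item $\prod_{j}I_{j}(X)\not\subset\emptyset$, and $\prod_{j}I_{j}(X)\subset\{(a+3,\ldots,a+3):a\in\mathbb{N}\}$.
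\item For all $i\leq 2$ and $j\neq j'$,
\begin{eqnarray*}
I_{j'}(X)\times[X_{i},\bot]_{j} & \subset & \{(a+3,u):u\in E_{a+i}\},
\\
I_{j'}(X)\times[\top,X_{i}]_{j} & \subset & \{(a+3,u):u\not\in E_{a+i}\}.
\end{eqnarray*}
\end{enumerate}
Indeed, as $\ell\geq 2$, the first condition says that all $I_{j}(X)$ are the same singleton $\{a+3\}$.
The second then says that $X_{i}$ is $E_{a+i}$ on each ladder.

Let $\beta$ express, by means of (\ref{eq:box}), these conditions for $X^{1},\ldots,X^{e}$ together with
\[
\prod_{j\leq e}I_{j}(X^{j})\subset\{(a_{1}+3,\ldots,a_{e}+3):P(a_{1},\ldots,a_{e})\}.
\]
The meaning of $P$ enters only through the interpretation of one reserved variable.
Take $P^{*}\equiv((\beta\supset q)\supset q)$.
\end{prf}

Let $\Nat$ be a unary predicate true of all numbers.
Assign to each individual variable or constant $x$ a triple $x^{*}$ of new propositional variables.
For a constant $a$, interpret $a^{*}$ by a triple representing $a$.
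Translate atoms by Proposition \ref{prp:atoms}, let $*$ commute with the connectives, and put
\[
(\forall\vec{x}\,\varphi)^{*}\equiv\forall\vec{x}^{\,*}\Bigl(\bigwedge_{i}\Nat^{*}(x_{i}^{*})\supset\varphi^{*}\Bigr),
\qquad
(\exists\vec{x}\,\varphi)^{*}\equiv\exists\vec{x}^{\,*}\Bigl(\bigwedge_{i}\Nat^{*}(x_{i}^{*})\land\varphi^{*}\Bigr).
\]
The translation preserves the rank.
Let $\Gamma$ consist of the translations of the members of $T$, the formulas $\Nat^{*}(a^{*})$ for $0$ and the other constants used, and
\begin{equation}\label{eq:succ}
\forall X\,(\Nat^{*}(X)\supset\Nat^{*}(sX)\land S^{*}(X,sX)).
\end{equation}
Each $P^{*}$ is an implication ending in the free variable $q$.
So the members of $\Gamma$ are Harrop formulas.

In the decision rename the eigenvariables apart, and replace all other free variables by $0$.
Translate each sequent, adding to its antecedent $\Gamma$ and the formulas $\Nat^{*}(x^{*})$ for the eigenvariables $x$ in whose scope it lies.
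These assumptions supply the guards at $(\forall E)$ and $(\exists I)$.
The translation of an axiom $\exists y\,S(x,y)$ follows from (\ref{eq:succ}).
Hence a decision of rank at most $r\geq 1$ gives, in polynomial time, an $\NJ$-derivation of
\[
\Gamma\Ra G_{0}^{*}\lor G_{1}^{*}
\]
of rank at most $r$.

Every $P^{*}$ holds at all worlds other than the root, whatever its arguments are.
So the members of $\Gamma$ can fail only at the root, and there they hold by Proposition \ref{prp:atoms}, since $T$ is true and $sX$ represents the successor.
If $G_{i}$ is the false one of $G_{0},G_{1}$, then $G_{i}^{*}$ fails at the root, and $\Gamma\not\vdash G_{i}^{*}$.
By Theorem \ref{th:bounded}, $\Gamma\vdash G_{1-i}^{*}$.
The instance thus has exactly one solution, which is $1$ iff $w\in L$.

The antecedent can be removed at the cost of one rank.
Let $\gamma\equiv\bigwedge\Gamma$, and repeat the translation with $\gamma\supset P^{*}$ in place of each $P^{*}$.
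The members of $\Gamma$, so modified, have short derivations from no assumptions.
We obtain a derivation of $\Ra(\gamma\supset G_{0}^{*})\lor(\gamma\supset G_{1}^{*})$ with the same unique solution.

Propositions \ref{prp:qbf} and \ref{prp:decision} now give lower bounds which match Theorems \ref{th:bounded} and \ref{th:upper}.

\begin{theorem}\label{th:complete}
Consider the problem of finding an $i$ with $\Gamma\vdash\alpha_{i}$ from a tree-like $\NJ$-derivation of $\Gamma\Ra\alpha_{0}\lor\alpha_{1}$ with a Harrop antecedent.
\begin{enumerate}
\item For derivations of rank at most $2k$, where $k\geq 1$, it is complete for $k$-{\rm EXPTIME}.
\item For derivations of rank at most $2k+1$, where $k\geq 0$, it is complete for $k$-{\rm EXPSPACE}.
\item For derivations of arbitrary rank it is {\sc Tower}-complete, and remains so when $\Gamma$ is empty.
\end{enumerate}
In each case hardness holds for instances in which exactly one of the sequents $\Gamma\Ra\alpha_{i}$ is derivable.
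\end{theorem}

\noindent
{\bf Remark}.
Blocks can be replaced by strings of single quantifiers in polynomial time, so the third assertion holds for the usual calculus as well.
It follows that no elementary function of the size of a derivation of a disjunction bounds the size of the shortest derivation of a disjunct, since otherwise exhaustive search would solve $\DP$ in elementary time.
The hard derivations instantiate quantifiers only by quantifier free formulas.
Thus impredicative instantiation does not raise the complexity of the DP at any rank.

\end{document}
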